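# Separating populations with wide data: A short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blum, Coja-Oghlan, Frieze and Zhou gave a spectral algorithm that sorts $n$ individuals, drawn from $k$ product distributions on $\{0,1\}^K$, by population when $K>n\log n$ and $n=\Omega(\sigma^2/\gamma)$. Here $\gamma$ is the divergence per feature and $\sigma^2$ is the largest variance of a feature. We give a short proof of this guarantee. Each individual is projected, one block of features at a time, onto the leading singular subspace of the other individuals, and pairs are compared by their median distance over the blocks. Beyond elementary probability and linear algebra, the proof uses only the Golden–Thompson inequality. We also show that the theorem as printed fails in one degenerate case, where a few nearly deterministic features carry the divergence. The original proof excludes this case by an assumption missing from the statement. Our hypothesis is weaker than that assumption.

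## 1. Introduction

Suppose that $n$ individuals have been typed at $K$ binary genetic markers, with $K$ larger than $n$. Marker frequencies differ slightly between populations. Neither the frequencies nor the origins of the individuals are known, and the task is to group the whole sample by origin without a single error.

**Statistical Model:** The set $V=\{1,\dots,n\}$ is divided into $k\ge2$ unknown populations $V_1,\dots,V_k$, the smallest of size $n_{\min}=\omega n$. Population $t$ has a mean vector $p_t=(p_t^1,\dots,p_t^K)\in[0,1]^K$. We observe an $n\times K$ matrix $A$ of independent bits, with $\Pr[A_{vi}=1]=p_t^i$ for $v\in V_t$. Put

$$\gamma=\min_{s\ne t}\frac1K\sum_{i=1}^K(p_s^i-p_t^i)^2,\qquad \sigma^2=\max_{i,t}\,p_t^i(1-p_t^i).$$

If $X,X'$ are independent bits whose means differ by $\delta\geq 0$, then $\operatorname{Var}(X-X')=\mathbf E|X-X'|-\delta^2\ge\delta-\delta^2$. Hence

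$$\delta(1-\delta)\le2\sigma^2\qquad\text{whenever }\delta=|p_s^i-p_t^i|.\tag{1.1}$$

The main theorem for this model was stated as follows.

**Theorem 1.1** (Blum et al. (2009), Theorem 1.3, as printed). *Let $K>n\log n$, $\gamma>K^{-2}$, $\omega=\Omega(1)$ and $n>C_k\sigma^2/(\gamma\omega)$, where $C_k$ is a large enough constant. Then a polynomial time algorithm, given $A$ and $k$, finds $V_1,\dots,V_k$ with high probability.*

The original proof makes one further assumption, introduced at the start of Section 2 of that paper and reused in Section 3.1. The features must split into about $\log n$ blocks, *each* of divergence at least $\gamma$. A random split is said to achieve this up to a constant factor, but it need not. Without some such assumption the statement is false (Proposition 3.1 below).

**A Leave-One-Out Approach:** We repair the statement by capping the contribution of any single feature to the divergence.

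**Theorem 1.2.** *There is an absolute constant $C$ with the following property. Let $\gamma_0>0$ satisfy*

$$\frac1K\sum_{i=1}^K\min\Big\{(p_s^i-p_t^i)^2,\ \frac{K\gamma_0}{\ln n}\Big\}\ \ge\ \gamma_0\qquad\text{for all }s\ne t.\tag{1.2}$$

*Suppose that $K\ge n\ln n$ and $\omega n\ge C\max\{1,\sigma^2/\gamma_0\}$. Then the polynomial time algorithm* SEPARATE*, given only $A$ and $k$, finds $V_1,\dots,V_k$ with probability at least $1-2/n-3k^2n^{-0.01}$.*

This covers every instance that satisfies the original block assumption. Indeed, suppose that there are $\ell\ge\ln n$ blocks of equal size, each of divergence at least $\gamma_0$. Then each block contributes at least $K\gamma_0/\ell$ to the sum in (1.2), so (1.2) holds. Moreover, outside one corner of the parameter range the cap has no effect at all.

**Corollary 1.3.** *With any $C_k\ge C$, Theorem 1.1 holds exactly as printed, except possibly for instances that have all three of the following properties: $K\gamma<\ln n$; $\sigma^2<1/C_k$; and $|p_s^i-p_t^i|>1-1/C_k$ for some $i,s,t$.*

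*Proof.* If (1.2) holds with $\gamma_0=\gamma$, apply Theorem 1.2. Otherwise the square of some $\delta=|p_s^i-p_t^i|$ exceeds the cap. Using $\omega\le1/2$ and (1.1), we get

$$1\ge\delta^2>K\gamma/\ln n\ge n\gamma\ge2C_k\sigma^2\ge C_k\,\delta(1-\delta),$$

which gives all three properties. □

**Summary and Future Direction:** The constant in Theorem 1.2 does not depend on $k$, and the hypotheses $\gamma>K^{-2}$ and $\omega=\Omega(1)$ are not needed. Sparse data, with frequencies of order $1/n$, are included. For $k=2$, the sample size improves by a factor $1/\omega$ on Theorem 1.2 of Blum et al. (2009), although we make no claim about their procedure CLASSIFY. We have not optimized constants, and our $C$ is very large. It would be interesting to find an equally short argument for $n\ll\sigma^2/\gamma$.

**Outline of the paper:** Section 1.1 compares the argument with earlier ones. Section 2 presents SEPARATE and proves Theorem 1.2. Section 3 shows that the cap cannot be omitted.

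### *1.1. Related work*

Blum et al. (2009), building on McSherry (2001), cluster the rows of a rank $k$ approximation of $A$ greedily. They do so for many guesses of $\gamma$ and show that the guess of least cost misplaces few individuals. They then repeat the process on fresh features and take a vote.

The simplest later argument known to us, and the closest to ours, is that of Vu (2018) for hidden partitions of graphs. He projects one random part of the sample onto the leading singular subspace of another, clusters by distance, and merges the partial clusterings. Our Lemma 2.4 is his estimate, which he credits to McSherry, and our last step is his clustering by distances. His proof quotes a bound on the norm of a random matrix. It controls the projected noise by Talagrand's inequality, which requires $K\gamma=\Omega(\log n)$ in our notation and so misses part of the range of Theorem 1.1. For smaller separations he uses the Davis–Kahan–Wedin theorem, a condition on the least singular value, and the block structure of the coordinates.

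Mitra (2026) treats Bernoulli mixtures in terms of the largest frequency, subject to a lower bound on that frequency. He combines sample splitting, approximate $k$-means, an analysis of the resulting centers, Bernstein's inequality and a quoted norm bound. Kumar and Kannan (2010) start from approximate $k$-means and prove that Lloyd's iteration contracts. Zhang and Zhou (2024) use leave-one-out singular subspaces to analyze ordinary spectral clustering, which requires a perturbation theory for them. Zhou (2023) handles smaller samples from two populations by a longer analysis.

Two changes make the present proof shorter. First, the leave-one-out subspace is used in the algorithm itself. Every individual then receives an estimate of its own mean, so there are no partial clusterings to analyze, correct or merge. Second, that subspace is computed from all the features and only afterwards restricted to blocks. A variance calculation then controls the projected noise at every sparsity level, with no information needed about singular value gaps or the entries of singular vectors.

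The other ingredients are known. Random blocks of features come from Blum et al. (2009), and amplification by medians is classical (Jerrum et al. (1986)). We prove the norm bound by the method of Ahlswede and Winter (2002), whose usual logarithmic loss is absorbed by $K\ge n\ln n$. Condition (1.2) is related to the slope and spreading conditions of Dasgupta et al. (2005) and Chaudhuri and Rao (2008).

## 2. The algorithm SEPARATE

### *2.1. Preliminaries*

Throughout this section we assume the hypotheses of Theorem 1.2, with $C$ sufficiently large. Let $M=\mathbf EA$ and $Z=A-M$. The rows of $A,M,Z$ are $A_v,M_v,Z_v$. Thus $M_v=p_t$ for $v\in V_t$, and $M$ has rank at most $k$. We write $\|\cdot\|$ for the Euclidean norm and the operator norm.

We first restate the hypotheses in terms of a number $\rho$, which will be the squared separation available in a typical block. It is used only in the analysis.

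**Lemma 2.1.** *There is a $\rho>0$ such that*

$$n_{\min}\,\rho\ln n\ge\frac C4\max\{\sigma^2K,\ \ln n\},\tag{2.1}$$

$$\sum_{i=1}^K\min\big\{(p_s^i-p_t^i)^2/\rho,\ 1\big\}\ge\frac{\ln n}2\qquad\text{for all }s\ne t.\tag{2.2}$$

*Proof.* The cap $\rho_0=K\gamma_0/\ln n$ satisfies (2.2) and $n_{\min}\rho_0\ln n\ge C\sigma^2K$. So $\rho=\rho_0$ works if $\sigma^2\ge1/n$ (as $K\ge n\ln n$) or if $\rho_0\ge1/4$ (as $n_{\min}\ge C$).

Otherwise take $\rho=1/4>\rho_0$, which satisfies (2.1). By (1.1), a feature with $|p_s^i-p_t^i|\le1/2$ has $(p_s^i-p_t^i)^2\le16\sigma^4\le16\sigma^2/n\le\gamma_0/2$. The remaining features therefore contribute at least $K\gamma_0/2$ to the sum in (1.2), and at most $\rho_0$ each. So there are at least $(\ln n)/2$ of them, and each contributes $1$ to (2.2). □

The following bound on the noise is proved in Section 2.5.

**Lemma 2.2.** *With probability at least $1-1/n$ we have $\|Z\|^2\le16\max\{\sigma^2K,\ \ln n\}$.*

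### *2.2. Description of the algorithm*

For $x\in\mathbf R^K$ and a block $b$ of features, let $x|_b$ be the restriction of $x$ to $b$. For a subspace $W$, let $W|_b=\{w|_b:w\in W\}$.

**Algo 2.3.** SEPARATE$(A,k)$

*Input:* The matrix $A$ and the number $k$. *Output:* A partition of $V$ into $k$ sets.

1. Put each feature, independently and uniformly at random, into one of $L=\lceil(\ln n)/200\rceil$ blocks.
2. For each $v$, let $W_v$ be the span of the top $k$ right singular vectors of $A$ with row $v$ deleted. For each block $b$, let $Y_{v,b}$ be the orthogonal projection of $A_v|_b$ onto $W_v|_b$.
3. Let $d(u,v)$ be a median of the $L$ numbers $\|Y_{u,b}-Y_{v,b}\|$. Starting from the empty graph on $V$, insert the edges $uv$ in increasing order of $d(u,v)$ until there are $k$ components. Return these components.

Ties in Step 2 are broken without looking at row $v$. The running time is polynomial, with the usual convention that singular value decompositions can be computed in polynomial time.

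The subspace $W_v$ is independent of $A_v$. Nevertheless it passes close to $M_v$, because the rest of $v$'s population has the same mean.

**Lemma 2.4.** *For every $v$ we have $\operatorname{dist}(M_v,W_v)^2\le8\|Z\|^2/n_{\min}$.*

*Proof.* Let $A',M'$ be $A,M$ with row $v$ deleted, and let $Q$ be the orthogonal projection onto $W_v^\perp$. Then $\|A'Q\|$ is the $(k+1)$st singular value of $A'$, which is the distance in operator norm from $A'$ to the matrices of rank at most $k$. So $\|A'Q\|\le\|A'-M'\|\le\|Z\|$, and hence $\|M'Q\|\le2\|Z\|$. At least $n_{\min}-1\ge n_{\min}/2$ rows of $M'Q$ equal $M_vQ$. Therefore $\frac12n_{\min}\|M_vQ\|^2\le4\|Z\|^2$. □

Call a block $b$ *bad for $v$* if $\|Y_{v,b}-M_v|_b\|>\sqrt\rho/7$. Call it *light for $s,t$* if $\|(p_s-p_t)|_b\|<\sqrt\rho$. The next two lemmas, proved in Sections 2.3 and 2.4, show that both kinds are rare.

**Lemma 2.5.** *With probability at least $1-2/n$, every $v$ has fewer than $L/5$ bad blocks.*

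**Lemma 2.6.** *Let $s\ne t$. With probability at least $1-6n^{-0.01}$, fewer than $L/10$ blocks are light for $s,t$.*

*Proof of Theorem 1.2.* With the stated probability, the conclusion of Lemma 2.5 holds, and so does that of Lemma 2.6 for all pairs. Let $u\in V_s$ and $v\in V_t$. Since $\frac15+\frac15+\frac1{10}=\frac12$, more than half of the blocks are bad for neither $u$ nor $v$ and, when $s\ne t$, are not light for $s,t$. The triangle inequality on these blocks gives

$$d(u,v)\le\tfrac27\sqrt\rho\quad\text{if }s=t,\qquad\qquad d(u,v)\ge\tfrac57\sqrt\rho\quad\text{if }s\ne t.$$

So in Step 3 every edge within a population precedes every edge between populations. The number of components therefore reaches $k$ exactly when the components are $V_1,\dots,V_k$. □

### *2.3. Proof of Lemma 2.5*

Fix $v$, and let $P_b$ be the orthogonal projection onto $W_v|_b$. By Pythagoras,

$$\|Y_{v,b}-M_v|_b\|^2=\operatorname{dist}(M_v|_b,W_v|_b)^2+\|P_b(Z_v|_b)\|^2.\tag{2.3}$$

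In a bad block, one of the two terms on the right exceeds $\rho/100$. We show that each does so in fewer than $L/10$ blocks.

For the first term, take the point of $W_v$ nearest to $M_v$ and restrict it to each block. On the event of Lemma 2.2, Lemma 2.4 and (2.1) give

$$\sum_b\operatorname{dist}(M_v|_b,W_v|_b)^2\le\operatorname{dist}(M_v,W_v)^2\le\frac{512}{C}\,\rho\ln n\le\frac{\rho L}{1000}.$$

So fewer than $L/10$ of the summands exceed $\rho/100$.

For the second term, condition only on the blocks and on the rows other than $v$. The projections $P_b$ are now fixed and have rank at most $k$. The vectors $Z_v|_b$ are independent, and their coordinates are independent with mean zero. Hence

$$\mathbf E\|P_b(Z_v|_b)\|^2=\sum_{i\in b}(P_b)_{ii}\operatorname{Var}(A_{vi})\le k\sigma^2\le\frac{4\rho}C,$$

where the last step uses (2.1) and $K\ge n\ln n\ge k\,n_{\min}\ln n$. By Markov's inequality, the second term of (2.3) exceeds $\rho/100$ with probability at most $400/C$, independently for different blocks. For large $C$, the probability that it does so in $L/10$ or more blocks is at most

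$$2^L(400/C)^{L/10}\le e^{-400L}\le n^{-2}.$$

Summing over $v$ and adding the failure probability in Lemma 2.2 completes the proof. □

### *2.4. Proof of Lemma 2.6*

Give feature $i$ the weight $w_i=\min\{(p_s^i-p_t^i)^2/\rho,\,1\}$. A light block has total weight less than $1$. Fix a set $J$ of at least $L/10$ block labels, and let $X$ be the total weight that Step 1 puts into these blocks. Since $1-e^{-w}\ge w/2$ on $[0,1]$, (2.2) gives

$$\mathbf Ee^{-X}=\prod_i\Big(1-\frac{|J|}L(1-e^{-w_i})\Big)\le\exp\Big(-\frac1{20}\sum_iw_i\Big)\le n^{-1/40}.$$

If all blocks in $J$ are light, then $X\le L$. By Markov's inequality this has probability at most $e^Ln^{-1/40}$. There are at most $2^L$ sets $J$, and $(2e)^Ln^{-1/40}\le6n^{-0.01}$. □

### *2.5. Proof of Lemma 2.2*

Let $\theta=1/(1+4\sigma^2n)$. Let $D=A-\tilde A$, where $\tilde A$ is an independent copy of $A$, and let $x_1,\dots,x_K\in\mathbf R^n$ be the columns of $D$. Since $Z=\mathbf E[D\mid A]$, Jensen's inequality gives the first step in

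$$\mathbf Ee^{\theta\|Z\|^2}\le\mathbf Ee^{\theta\|D\|^2}\le\mathbf E\operatorname{tr}\exp\Big(\theta\sum_ix_ix_i^T\Big)\le n\prod_i\big\|\mathbf E\exp(\theta x_ix_i^T)\big\|.\tag{2.4}$$

The last step uses the inequality of Golden (1965) and Thompson (1965), which states that $\operatorname{tr}e^{G+H}\le\operatorname{tr}(e^Ge^H)$ for real symmetric $G,H$. For independent $G,H$ it yields $\mathbf E\operatorname{tr}e^{G+H}\le\|\mathbf Ee^H\|\cdot\mathbf E\operatorname{tr}e^G$, and we apply this once for each column.

Fix a column $x$. As $e^y-1\le ye^y$, in the positive semidefinite order we have

$$\exp(\theta xx^T)\preceq I+\theta\,e^{\theta\|x\|^2}xx^T.$$

The coordinates of $x$ are independent and symmetric, so the matrix $\mathbf E[e^{\theta\|x\|^2}xx^T]$ is diagonal. Each coordinate lies in $\{0,\pm1\}$ and is nonzero with probability at most $2\sigma^2$. Since $e^\theta-1\le2\theta$, each diagonal entry is at most

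$$2\sigma^2e^\theta(1+4\sigma^2\theta)^{n-1}\le2\sigma^2e^{\theta(1+4\sigma^2n)}\le6\sigma^2.$$

Thus the right side of (2.4) is at most $n\exp(6\theta\sigma^2K)$. By Markov's inequality, with probability at least $1-1/n$,

$$\|Z\|^2\le6\sigma^2K+\frac{2\ln n}\theta=6\sigma^2K+8\sigma^2n\ln n+2\ln n\le14\sigma^2K+2\ln n.\qquad\square$$

## 3. Why the cap is needed

This section is not used in the proof of Theorem 1.2. With $m=1$, the following example refutes the printed form of Theorem 1.1. For general $m$, it shows that $\ln n$ in (1.2) cannot be replaced by any function of smaller order.

**Proposition 3.1.** *Let $m=m(n)$ be an integer with $1\le m=o(\ln n)$. There are instances with $k=2$, $\omega=1/2$, $K=\lceil2n\ln n\rceil$, $\gamma>K^{-2}$ and $n\gamma/\sigma^2\to\infty$ such that*

1. *$(p_1^i-p_2^i)^2\le K\gamma/m$ for all $i$, and*
2. *if the individuals are listed in random order, no algorithm finds the two populations with probability more than $1/2+o(1)$.*

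*Proof.* Let $n$ be even and $q=(m/\ln n)^2$. Set $p_1^i=q$ and $p_2^i=1-q$ for $i\le m$, and set all other frequencies to $0$. Then $K\gamma=m(1-2q)^2$ and $\sigma^2\le q$, so

$$\frac{n\gamma}{\sigma^2}\ge(1-o(1))\frac{\ln n}{2m}\to\infty.$$

The bound $\gamma>K^{-2}$ and the first assertion are immediate.

Each row of $A$ is zero with probability at least $q^m=n^{-o(1)}$, independently of the others. So with probability $1-o(1)$ both populations contain a zero row, and the true partition separates two identical rows. Given $A$, any partition that separates two identical rows has conditional probability at most $1/2$, because exchanging those rows gives a different and equally likely partition. This proves the second assertion. □
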